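\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\card}{card}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of Pinelis's criterion for the stability\\
of the infimum of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pinelis characterized the convex functions $f\colon\R\to[-\infty,\infty]$ such that
$\inf f_n\to\inf f$ whenever convex functions $f_n$ tend to $f$ pointwise.
We prove his theorem by passing to the limit in one instance of the inequality that
defines convexity. No continuity, differentiability or uniform convergence
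properties of convex functions are used. The same argument covers arbitrary
intervals and nets.
\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

Let $C\subseteq\R$ be an interval with more than one point. As in \cite{rocka}, a
function $f\colon C\to[-\infty,\infty]$ is convex when its epigraph is convex. Written
out, this means that
\begin{equation}\label{eq:conv}
  f(b)\le r+\frac{b-a}{x-a}\,(s-r)
\end{equation}
for all points $a<b<x$ of $C$ and all real numbers $r\ge f(a)$ and $s\ge f(x)$. We write
$\dom f$ for the set of points at which $f<\infty$, and $\card$ for cardinality.
``Monotonic'' stands for ``nonincreasing or nondecreasing''.

\begin{definition}[\cite{pinelis}]\label{def:stable}
A convex function $f\colon C\to[-\infty,\infty]$ is \emph{infimum-stable} if
$\inf_C f_n\to\inf_C f$ whenever $(f_n)$ is a sequence of convex functions from $C$ to
$[-\infty,\infty]$ with pointwise limit $f$.
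\end{definition}

\begin{center}***\end{center}

The purpose of this note is to give a short, self-contained proof of the main result
of \cite{pinelis}.

\begin{theorem}[Pinelis {\cite[Theorem~2]{pinelis}}]\label{th:main}
For a convex function $f\colon\R\to[-\infty,\infty]$, the following are equivalent:
\begin{enumerate}
  \item[\textup{(I)}] $f$ is infimum-stable;
  \item[\textup{(II)}] $\inf_\R f=-\infty$, or else $f$ is not monotonic and
  $\card\dom f>1$.
\end{enumerate}
\end{theorem}

The idea of the proof, which is in Section~\ref{proofs}, is as follows. If the infima
fail to converge, then along a subsequence $f_n(x_n)<c<\inf f$ at points $x_n$ tending
to some $z\in[-\infty,\infty]$. Draw the segment from $(a,f_n(a))$ to $(x_n,c)$, where
$a\in\dom f$ and $a\ne z$. It lies in the epigraph of $f_n$, so the limiting line
bounds $f$ from above strictly between $a$ and $z$. For finite $z$, this line drops
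below $\inf f$ near $z$, which is absurd. For infinite $z$, the line is horizontal, and
this makes $f$ monotonic.

The argument also shows which condition belongs to which end of the line. It therefore
handles all types of intervals at once, and gives \cite[Corollaries~3--5]{pinelis} in the
following form.

\begin{proposition}\label{prop:interval}
A convex function $f\colon C\to[-\infty,\infty]$ fails to be infimum-stable exactly when
$\inf_C f>-\infty$ and at least one of the following holds:
\begin{enumerate}
  \item[\textup{(a)}] $\card\dom f\le1$;
  \item[\textup{(b)}] $\sup C=\infty$ and $f$ is nonincreasing;
  \item[\textup{(c)}] $\inf C=-\infty$ and $f$ is nondecreasing.
\end{enumerate}
\end{proposition}

The substantial half of Theorem~\ref{th:main} is (II)$\implies$(I). The proof in
\cite{pinelis} first shows that $f$ grows at infinity and confines the minimization of
$f_n$ to a bounded interval. It then uses one-sided derivatives to find where $f$ starts
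to increase, chooses four auxiliary points depending on two small parameters, and
estimates $f_n$ from below on three separate intervals. None of these steps is needed
here.

Shorter proofs were known when $f$ and all the $f_n$ are real-valued. One, through the
Arzel\`a--Ascoli theorem, is given in \cite[Section~1]{pinelis}. Another is due to Wong
\cite{wong}; according to the account in \cite{pinelis}, it uses continuity and the
attainment of minima. In the setting of Theorem~\ref{th:main}, locally uniform
convergence, continuity and attainment can all fail.

For closed convex functions on $\R$, Jaerisch and Kesseb\"ohmer
\cite[Proposition~4.1]{jk} showed that if $f_n\to f$ pointwise and $\dom f$ has an
interior point, then the Legendre--Fenchel transforms $f_n^*$ converge to $f^*$ on the
interior of $\dom f^*$. Since $f^*(0)=-\inf f$, this is essentially the implication
(II)$\implies$(I) for closed functions.

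One can also approach that implication through epi-convergence. This route is discussed
in \cite{pinelis} on the basis of \cite{sw} and \cite{bl}, and suitable statements are
in \cite{rw}. By \cite[Theorem~7.17]{rw}, if convex functions on $\R^d$ converge on a
dense set to a lower semicontinuous convex function whose domain has an interior point,
then they epi-converge to it. By \cite[Theorem~7.33]{rw}, epi-convergence of an
eventually level-bounded sequence implies convergence of the infima, provided that the
terms and the limit are proper and lower semicontinuous. Besides these two theorems, one
then needs a reduction to proper lower semicontinuous functions and a proof of
level-boundedness. The proof below uses only \eqref{eq:conv} and the compactness of
$[-\infty,\infty]$.

Its ingredients are familiar. Following near-minimizers to a cluster point is the usual
way to prove convergence of infima, as in \cite[Chapter~7]{rw}. Approaching a point
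along a segment, and obtaining a direction of recession from ever longer segments, are
classical devices \cite[Sections~7 and~8]{rocka}. The easy upper bound on the infima and
the linear perturbation of a monotonic function are taken from \cite{pinelis}. The
saving comes from working at a cluster point of the $x_n$, which is allowed to be
infinite, instead of near the place where $f$ is smallest. One inequality then replaces
both the localization and the local estimates.

\begin{center}***\end{center}

The argument is equally valid for nets, so it also recovers
\cite[Theorem~9]{pinelis}.

\begin{proposition}\label{prop:nets}
If a convex function $f$ on $C$ is infimum-stable, then $\inf_C f_\nu\to\inf_C f$ for
every net $(f_\nu)$ of convex functions on $C$ with pointwise limit $f$.
\end{proposition}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $m:=\inf f$. Both (I) and (II) are invariant under the reflection $x\mapsto-x$.

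\medskip
(II)$\implies$(I).\quad
Let convex functions $f_n$ tend to $f$ pointwise. Since $\inf f_n\le f_n(x)\to f(x)$ for
every $x$, we have $\limsup_n\inf f_n\le m$. Suppose that $\inf f_n\not\to m$. Then,
after passing to a subsequence, there are a real number $c$ and points $x_n$ with
\[
  f_n(x_n)<c<m\qquad\text{and}\qquad x_n\to z\in[-\infty,\infty].
\]
In particular $m>-\infty$. So, by (II), $f$ is not monotonic, and $\dom f$ has a point
other than $z$. By reflection, assume that it has one to the left of $z$.

Take any $a\in\dom f$ with $a<z$ and any $b\in(a,z)$. The value $f(a)$ is real. Hence,
for large $n$, $f_n(a)$ is real and $b<x_n$, so that \eqref{eq:conv} gives
\[
  f_n(b)\le f_n(a)+\frac{b-a}{x_n-a}\,\bigl(c-f_n(a)\bigr).
\]
Letting $n\to\infty$, we obtain
\begin{equation}\label{eq:key}
  f(b)\le f(a)+\frac{b-a}{z-a}\,\bigl(c-f(a)\bigr),
\end{equation}
where the fraction is $0$ if $z=\infty$.

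If $z<\infty$, the right side of \eqref{eq:key} tends to $c$ as $b\uparrow z$, while the
left side is at least $m>c$. This is impossible. If $z=\infty$, then \eqref{eq:key} says
that $f(b)\le f(a)$ whenever $a<b$ and $f(a)<\infty$. The same is trivially true when
$f(a)=\infty$, so $f$ is nonincreasing, which is again a contradiction.

\medskip
(I)$\implies$(II).\quad
Suppose that (II) fails, so that in particular $m>-\infty$.

If $\dom f\subseteq\{z\}$ for some $z\in\R$, fix a real $c<m$, and let $f_n:=c$ on
$(z,z+1/n)$ and $f_n:=f$ elsewhere. This function is convex, because it takes its least
value $c$ at every point strictly between two points of $\dom f_n$. Moreover,
$f_n\to f$ pointwise, but $\inf f_n=c\not\to m$.

Otherwise $f$ is monotonic, and by reflection we may take it to be nonincreasing. The
convex functions $f_n(x):=f(x)-x/n$ tend to $f$ pointwise. For $a\in\dom f$ and all
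$x\ge a$ we have $f_n(x)\le f(a)-x/n$, so $\inf f_n=-\infty\not\to m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interval}]
We repeat the preceding proof on $C$. Reflection now replaces $C$ by $-C$; it preserves
(a) and interchanges (b) and (c).

Let $f$ fail to be infimum-stable. As before, we obtain $c$, $x_n\in C$ and $z$, and
$\inf_C f>c>-\infty$. If (a) fails, we may assume that $\dom f$ has a point $a<z$. For
each such $a$ we have $[a,z)\subseteq C$, and \eqref{eq:key} holds for all $b\in(a,z)$.
It excludes $z<\infty$, and for $z=\infty$ it gives (b).

Conversely, let $\inf_C f>-\infty$. Under (a), choose $z\in C$ with
$\dom f\subseteq\{z\}$. By reflection, assume that $z<\sup C$. Then $C\cap(z,z+1/n)$ is
nonempty for every $n$, and the first of the two sequences above, considered on $C$,
shows that $f$ is not infimum-stable. Under (b) the second sequence does so, and (c)
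reduces to (b) by reflection.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nets}]
Put $m:=\inf_C f$. As for sequences, $\limsup_\nu\inf_C f_\nu\le m$. If
$\inf_C f_\nu\not\to m$, then for some real $c<m$ and a cofinal set of indices $\nu$
there are points $x_\nu\in C$ with $f_\nu(x_\nu)<c$. By compactness, a subnet of these
points converges to some $z\in[-\infty,\infty]$. The derivation of \eqref{eq:key} is
valid along this subnet, so one of (a), (b), (c) holds, as in the previous proof. By
Proposition~\ref{prop:interval}, $f$ is then not infimum-stable.
\end{proof}

\end{document}
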